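# Existence of the backstepping kernels for the Vertical Gradient Freeze process: the role of the opposite heater

Claude

*Autonomous unpublished manuscript*

**Abstract.** This contribution determines along which trajectories of the one-dimensional two-phase Stefan problem the backstepping transformation of Ecklebe, Woittennek and Winkler exists, for a constant reaction coefficient in the target system. In lengths scaled by the square root of the diffusivity, the kernel of a phase extends from the interface exactly to the distance $\min\{\ell_\circ,\ \ell_\bullet+\operatorname{dep}u_\bullet\}$. Here $\ell_\circ$ is the thickness of that phase, $\ell_\bullet$ is the thickness of the other phase, and $\operatorname{dep}u_\bullet$ measures the Gevrey regularity of the input of the *other* phase. Thus the thinner phase needs no Gevrey assumption, while the kernel of the thicker phase can fail to exist for data of Gevrey order two. The proof rests on a closed form for the inverse kernel and on a sharp regularity law for the interface.

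## 1. Introduction

In the Vertical Gradient Freeze (VGF) process, a single crystal grows upwards through a crucible of melt. The growth is steered by heaters at the bottom and the top, and the standard model is a two-phase Stefan problem.

Feedforward controls for this problem are computed from power series (Dunbar et al., 2003; Rudolph et al., 2004). A recent tracking design for a one-phase variant likewise assumes a Gevrey reference and a convergent series (Koga and Krstic, 2026). For the two-phase problem, Ecklebe et al. (2020) linearise around the reference and apply one time-varying Volterra transformation per phase. They argue that its kernel exists when the reference has Gevrey order at most two. Ecklebe and Gehring (2023) propose a coupled design and leave the solvability of its kernel equations open.

Existence results for time-varying kernels are usually obtained by successive approximation. They require coefficients that are analytic or Gevrey in time (Colton, 1977; Vazquez et al., 2008; Meurer and Kugi, 2009; Kerschbaum and Deutscher, 2020), and Bi et al. (2026) extend the method to a nonlocal boundary condition. Kannai (1990) showed that smoothness alone is not enough. Explicit kernels are known for reaction coefficients that depend on time only (Smyshlyaev and Krstic, 2005).

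In the VGF problem, however, the coefficients are produced by the plant itself, and diffusion smooths them. The interface is known to be smooth (Schaeffer, 1976). In the one-phase case it is of Gevrey order two (Kinderlehrer and Nirenberg, 1978), and analytic for analytic data (Friedman, 1976). This raises the following question.

*Does every trajectory that the furnace can run have backstepping kernels?*

Order two is the critical order, so the answer depends on exact constants. For the linear heat equation on a fixed interval, Davron and Lissy (2025) found the exact class of outputs. No corresponding result seems to be available for the two-phase interface or for the kernels.

### 1.1 Objective and Structure

The objective is an exact existence criterion for the kernels, which is Theorem 9. It shows that the answer is positive in the thinner phase and in the one-phase problem, where a $C^\infty$ input gives a $C^\infty$ kernel up to the heater. In the thicker phase, the answer is decided by the heater on the other side of the interface. All results are local in time and assume a constant target coefficient. Closed-loop stability is not studied.

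Section 2 introduces the model. Section 3 determines the regularity of its trajectories, and Section 4 recalls the feedback design and states the main result. Section 5 proves it, and Section 6 gives examples. The technical estimates are collected in the appendices.

## 2. Modelling

### 2.1 Plant Model

The crystal occupies $(\Gamma_{\rm s},\gamma(t))$ and the melt occupies $(\gamma(t),\Gamma_{\rm l})$. As in Ecklebe et al. (2020), $\circ\in\{{\rm s},{\rm l}\}$ stands for one phase and $\bullet$ for the other. With $\varepsilon_{\rm s}=-1$, $\varepsilon_{\rm l}=1$ and positive material constants, the model reads

$$
\begin{gathered}
\partial_tT_\circ=\alpha_\circ\partial_z^2T_\circ,\qquad T_\circ(\gamma,t)=T_{\rm m},\qquad \lambda_\circ\partial_zT_\circ(\Gamma_\circ,t)=\varepsilon_\circ u_\circ(t),\\
\rho_{\rm m}L\dot\gamma=\lambda_{\rm s}\partial_zT_{\rm s}(\gamma,t)-\lambda_{\rm l}\partial_zT_{\rm l}(\gamma,t).
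\end{gathered}\tag{1}
$$

**Definition 1 (Reference).** A reference is a solution of (1) on an open time interval with $\Gamma_{\rm s}<\gamma<\Gamma_{\rm l}$, such that $\gamma$ is smooth, each $T_\circ$ is smooth up to the interface, and $T_\circ,\partial_zT_\circ$ are continuous up to the heater.

Smooth always means $C^\infty$. The inputs of a reference need only be continuous, and no sign condition is imposed on $T_\circ-T_{\rm m}$. Below, $J$ denotes an open time interval.

### 2.2 Scaled Coordinates

In the phase $\circ$, put

$$
\xi=\frac{\varepsilon_\circ z}{\sqrt{\alpha_\circ}},\qquad g_\circ=\frac{\varepsilon_\circ\gamma}{\sqrt{\alpha_\circ}},\qquad G_\circ=\frac{\varepsilon_\circ\Gamma_\circ}{\sqrt{\alpha_\circ}},\qquad \theta_\circ=\frac{\varepsilon_\circ\lambda_\circ(T_\circ-T_{\rm m})}{\rho_{\rm m}L\alpha_\circ}.
$$

The phase becomes $g_\circ(t)<\xi<G_\circ$, and its *thickness* is $\ell_\circ=G_\circ-g_\circ$. With the interface flux $q_\circ(t)=\partial_\xi\theta_\circ(g_\circ(t),t)$, the model is

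$$
\partial_t\theta_\circ=\partial_\xi^2\theta_\circ,\qquad \theta_\circ(g_\circ,t)=0,\qquad \partial_\xi\theta_\circ(G_\circ,t)=\frac{\varepsilon_\circ u_\circ}{\rho_{\rm m}L\sqrt{\alpha_\circ}},\tag{2}
$$

$$
\dot\gamma=\sqrt{\alpha_{\rm s}}\,q_{\rm s}-\sqrt{\alpha_{\rm l}}\,q_{\rm l}.\tag{3}
$$

Solutions of $\partial_tU=\partial_\xi^2U$ are called *caloric*. The heat kernel is $K(\xi,t)=(4\pi t)^{-1/2}e^{-\xi^2/4t}$ for $t>0$, and zero otherwise.

Caloric distributions are smooth, and analytic in $\xi$. On domains whose time sections are intervals, this gives the following uniqueness principle.

**(U)** A caloric distribution that vanishes on one side of a smooth curve $\xi=g(t)$ vanishes identically. In particular, extension by zero shows that a caloric function is determined by its value and flux on such a curve.

## 3. Feedforward control

This section relates the regularity of the inputs to that of the interface, with exact constants.

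### 3.1 Function Classes

**Definition 2 (Depth).** The depth $\operatorname{dep}(f,t_0)$ of a function $f$ at $t_0$ is the supremum of all $c>0$ for which some function $U$, caloric on a neighbourhood of $[-c,c]\times\{t_0\}$, satisfies $\partial_\xi U(0,t)=f(t)$ near $t_0$. It is zero if there is no such $c$.

Thus a signal has depth $c$ if it can be observed at distance $c$ from all heat sources. One may take $U$ odd in $\xi$. The series $\sum f^{(n)}\xi^{2n+1}/(2n+1)!$ and the interior estimates of Gevrey (1918) show that the depth is positive exactly when $f$ has Gevrey order two near $t_0$. It is infinite for any order below two.

To treat the moving boundary, depth is expressed through almost holomorphic extensions in the manner of Dyn'kin (1993).

**Definition 3 (Class $\mathcal A_\ell$).** Let $\ell$ be smooth and positive on $J$. A smooth function $f$ belongs to $\mathcal A_\ell(J)$ if, for every $t_0\in J$ and $N\in\mathbb N$, it has a $C^1$ extension to a complex neighbourhood of $t_0$ with

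$$
|\bar\partial f(\tau)|\le C\,\mathsf w_N(\tau),\qquad \mathsf w_N(\tau)=|\operatorname{Im}\tau|^N\exp\Big(-\frac{\ell(\operatorname{Re}\tau)^2}{8|\operatorname{Im}\tau|}\Big).\tag{4}
$$

This is a linear space that contains the analytic functions and shrinks as $\ell$ grows.

**Lemma 4.** The class $\mathcal A_\ell(J)$ is closed under differentiation. Moreover, $\operatorname{dep}(f,t_0)$ is the supremum of the constants $c>0$ with $f\in\mathcal A_c$ near $t_0$, or zero if there are none.

The proof is given in Appendix B.

### 3.2 Parametrisation

For complex $X,\zeta$ and $h\ne0$, define

$$
\mathcal E(X,\zeta,h)=\frac1h\int_\zeta^X\exp\Big(\frac{X^2-v^2}{4h}\Big)\,dv.\tag{5}
$$

As checked in Appendix A,

$$
\mathcal E_X=\frac1h\Big(1+\frac X2\mathcal E\Big),\qquad \mathcal E_{\zeta\zeta}=\frac{\zeta}{2h^2}e^{(X^2-\zeta^2)/4h},\qquad -\mathcal E_h=\mathcal E_{XX}-\mathcal E_{\zeta\zeta}.\tag{6}
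$$

Given real $g,q\in\mathcal A_\ell(J)$ and extensions as in (4), we write

$$
X=\xi-g(\tau),\qquad h=\tau-t,\qquad \operatorname{Res}F=\lim_{\eta\downarrow0}\frac1{2\pi i}\oint_{|\tau-t|=\eta}F\,d\tau .
$$

For analytic data this is the ordinary residue, and (7) below is the contour integral solution of Hill (1967).

**Lemma 5.** Let $g,q\in\mathcal A_\ell(J)$ be real.

(a) Let $\Phi$ be $\mathcal E$ or one of its partial derivatives, $f\in\{1,q\}$ and $n\in\mathbb N$. For large $N$ and locally in $t$, the function $\operatorname{Res}[f(\tau)\Phi(X,\zeta,h)]$ exists and is $C^n$ on the set $|\xi-g(t)|\le\ell(t)$, $|\zeta|\le\ell(t)$. It may be differentiated $n$ times under $\operatorname{Res}$ with respect to $(\xi,\zeta,t)$.

(b) The function

$$
\Theta(\xi,t)=\operatorname{Res}\big[q(\tau)\,\mathcal E(X,0,h)\big]\tag{7}
$$

is smooth and caloric on $|\xi-g(t)|\le\ell(t)$, $t\in J$. On $\xi=g(t)$ it satisfies $\Theta=0$ and $\partial_\xi\Theta=q$.

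*Proof.* Part (a) is proved in Appendix A. Since $\mathcal E_{\zeta\zeta}$ vanishes at $\zeta=0$, (6) shows that $\Theta$ is caloric. At $\xi=g(t)$ we have $X=O(|h|)$, hence $\mathcal E=O(1)$ and $\mathcal E_X=1/h+O(1)$. This gives the boundary values. By (U), $\Theta$ is real and independent of the extensions, so it is defined and smooth for all $t\in J$. ∎

### 3.3 Regularity of the Interface

The next result is a converse to Lemma 5. It is stated for systems because Section 5.3 needs a diffusion matrix with a Jordan block.

**Proposition 6.** Let $\gamma$ be real and smooth on $J$. For finitely many $i$, let $g_i=\beta_i\gamma$ and $G_i-g_i\ge\ell$, where $\beta_i,G_i$ are real constants. Let $U_i$ be smooth vector functions on $g_i(t)\le\xi\le G_i$ with

$$
\partial_tU_i=D_i\partial_\xi^2U_i,\qquad U_i(g_i,t)=0,
$$

where the constant matrices $D_i$ satisfy $(D_i-I)^2=0$. Put $q_i=\partial_\xi U_i(g_i,\cdot)$, and suppose that

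$$
\dot\gamma=f+\sum_ia_i^{\top}q_i\tag{8}
$$

with constant vectors $a_i$ and $f\in\mathcal A_\ell(J)$. Then $\gamma$ and the components of all $q_i$ belong to $\mathcal A_\ell(J)$.

The proof is given in Appendix C. The choice $a_i=0$, $f=\dot\gamma$ covers the case of a prescribed interface $\gamma\in\mathcal A_\ell(J)$.

Define the *effective distance* of a heater by

$$
M_\circ(t)=\ell_\circ(t)+\operatorname{dep}(u_\circ,t).\tag{9}
$$

**Theorem 7.** Along every reference and at every time, $\gamma$, $q_{\rm s}$ and $q_{\rm l}$ have depth at least $\min\{M_{\rm s},M_{\rm l}\}$. If $M_{\rm s}\ne M_{\rm l}$ at that time, then

$$
\operatorname{dep}\gamma=\min\{M_{\rm s},M_{\rm l}\}.
$$

*Proof.* All quantities are evaluated at a fixed time $t_0$. Let $E_\circ\ge\ell_\circ$ be the supremum of all $c$ such that $\theta_\circ$ has a smooth caloric continuation to $g_\circ(t)\le\xi\le g_\circ(t_0)+c$ for $t$ near $t_0$. Put $c_*=\min\{E_{\rm s},E_{\rm l}\}$.

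*Step 1.* By (3), Proposition 6 and Lemma 4, the functions $\gamma,q_{\rm s},q_{\rm l}$ have depth at least $c_*$. By Lemma 5 and (U), each $\theta_\circ$ is therefore caloric near the segment $|\xi-g_\circ(t_0)|<c_*$, on *both* sides of the interface. If $c_*>\ell_\circ$, this segment contains $|\xi-G_\circ|<c_*-\ell_\circ$, so $\operatorname{dep}u_\circ\ge c_*-\ell_\circ$. In every case $M_\circ\ge c_*$. The theorem follows if $c_*=\infty$, so assume $c_*<\infty$.

*Step 2.* Let $c<\min\{\operatorname{dep}\gamma,E_\circ\}$. Proposition 6 for the prescribed interface gives $q_\circ\in\mathcal A_c$ near $t_0$. Then (3) gives $q_\bullet\in\mathcal A_c$, and Lemma 5 gives $E_\bullet\ge c$. Hence $c\le c_*$, and with Step 1,

$$
\min\{\operatorname{dep}\gamma,E_\circ\}=c_*\quad\text{for both phases}.\tag{10}
$$

*Step 3.* Suppose $\operatorname{dep}u_\circ>0$. Let $U$ be the odd caloric function with $\partial_\xi U(0,t)=\partial_\xi\theta_\circ(G_\circ,t)$. The difference $\theta_\circ-U(\xi-G_\circ,t)$ has zero flux at the heater, so its even reflection is caloric. This continues $\theta_\circ$ by

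$$
\theta_\circ(G_\circ+s,t)=\theta_\circ(G_\circ-s,t)+2U(s,t).
$$

By Step 1, the right side is defined for $0\le s<\min\{\operatorname{dep}u_\circ,\ \ell_\circ+c_*\}$. Consequently

$$
E_\circ\ge\min\{M_\circ,\ 2\ell_\circ+c_*\},\tag{11}
$$

which also holds trivially if $\operatorname{dep}u_\circ=0$.

Thus $M_\circ>c_*$ implies $E_\circ>c_*$. This cannot happen in both phases, so $c_*=\min\{M_{\rm s},M_{\rm l}\}$. If $M_{\rm s}\neq M_{\rm l}$, it happens in one phase, and (10) gives $\operatorname{dep}\gamma=c_*$. ∎

**Corollary 8.** Let $\gamma:J\to(\Gamma_{\rm s},\Gamma_{\rm l})$ be smooth, with $\ell_\bullet\le\ell_\circ$ on $J$. Then $\gamma$ is the interface of a reference with smooth inputs if and only if $\gamma\in\mathcal A_{\ell_\bullet}(J)$.

*Proof.* A smooth input makes its temperature smooth up to the heater, by standard boundary regularity. Necessity then follows from Proposition 6. Conversely, take $\theta_\circ=0$, determine $q_\bullet$ from (3), and apply Lemmas 4 and 5. ∎

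As in Definition 1, neither initial data nor sign constraints are prescribed here.

## 4. State Feedback

### 4.1 Error System

From now on, quantities without an index belong to the phase $\circ$. Let $x=\xi-g(t)$ be the distance from the interface, and let $p(x,t)=\partial_\xi\theta(g(t)+x,t)$ be the reference gradient. The linearised error system of Ecklebe et al. (2020) then reads $e(0,t)=0$ and

$$
Pe:=\partial_te-\partial_x^2e-\dot g\,\partial_xe+p\,\partial_xe(0,t)=\sqrt{\alpha_\bullet/\alpha_\circ}\;p\,\partial_xe_\bullet(0,t).\tag{12}
$$

Their design carries the right side over into the target system. Only the operator $P$ enters the kernel equations.

### 4.2 Backstepping Transformation

With the Hopf–Cole factor $\Psi=e^{-\dot gx/2}$, the transformation is

$$
(\mathcal Ke)(x,t)=\frac{e(x,t)}{\Psi(x,t)}-\int_0^xk(x,\zeta,t)\frac{e(\zeta,t)}{\Psi(\zeta,t)}\,d\zeta.\tag{13}
$$

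The target operator is $Q_\mu=\partial_t-\partial_x^2-\mu$ with $\mu\in\mathbb R$. Put $r=\ddot gx/2-\dot g^2/4$ and $\bar b=-p/\Psi$. The kernel equations are

$$
\begin{aligned}
\partial_tk&=\partial_x^2k-\partial_\zeta^2k+(\mu-r(\zeta,t))\,k,\\
k(x,x,t)&=\tfrac12\int_0^x(\mu-r(\zeta,t))\,d\zeta-\bar b(0,t),\\
k(x,0,t)&=\int_0^x\bar b(\zeta,t)\,k(x,\zeta,t)\,d\zeta-\bar b(x,t).
\end{aligned}\tag{14}
$$

The sign of $\ddot g$ in $r$ and the argument of $\bar b$ in the second line correct two misprints in the source. Appendix D shows that (14) is equivalent to

$$
Q_\mu\mathcal Ke=\mathcal KPe\quad\text{for all }e\in C^2\text{ with }e(0,t)=0.\tag{15}
$$

For $\ell\le\ell_\circ$, a *kernel* on

$$
\mathcal T_\ell(J)=\{(x,\zeta,t):0\le\zeta\le x\le\ell(t),\ t\in J\}
$$

is a $C^2$ solution of (14) on this set. The feedback law evaluates the kernel at the heater, so it needs $\ell=\ell_\circ$.

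The *reach* $R_\circ(t_0)$ is the supremum of the constants $c<\ell_\circ(t_0)$ for which a kernel exists on $\mathcal T_c(J)$ for some $J\ni t_0$.

### 4.3 Main Result

**Theorem 9.** Let a reference, a phase $\circ$ and a constant $\mu$ be given.

(a) The kernel is unique wherever it exists, and at every time

$$
\boxed{\,R_\circ(t)=\min\big\{\ell_\circ(t),\ \ell_\bullet(t)+\operatorname{dep}(u_\bullet,t)\big\}\,}\tag{16}
$$

This number also equals $\min\{\ell_\circ(t),\operatorname{dep}(\gamma,t)\}$.

(b) Let $u_\circ$ be smooth on $J$. A smooth kernel exists on the full domain $\mathcal T_{\ell_\circ}(J)$ if and only if $\gamma\in\mathcal A_{\ell_\circ}(J)$. This is the case whenever $\ell_\bullet+\operatorname{dep}u_\bullet>\ell_\circ$ on $J$.

(c) Let $t_0\in J$ and $c>R_\circ(t_0)$. Assume that $\bar J$ is compact and contained in the time interval of the reference, with $c<\ell_\circ$ on $\bar J$. Suppose that a sequence of references has kernels $k_n$ on $\mathcal T_c(J)$, that $\gamma_n\to\gamma$ in $C^1(\bar J)$, and that $p_n\to p$ uniformly on $[0,c]\times J$. Then $\sup|k_n|\to\infty$.

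The regularity of the phase's own input does not appear in (16). For smooth inputs, Corollary 8 and part (b) give the following comparison: an interface motion can be *produced* when it lies in the class of the thinner phase, but both smooth kernels exist only when it lies in the class of the thicker phase. Part (c) shows that approximating an unsuitable reference by suitable ones makes the kernels diverge.

## 5. Well-posedness and solution of the kernel equations

### 5.1 Reduction and Uniqueness

Products and inverses of Volterra operators of the second kind with $C^n$ kernels again have $C^n$ kernels. The time-invariant Bessel transformation of Smyshlyaev and Krstic (2004) has the kernel

$$
\mu\zeta\,\frac{J_1\big(\sqrt{\mu(x^2-\zeta^2)}\big)}{\sqrt{\mu(x^2-\zeta^2)}},
$$

which solves (14) for $r=\bar b=0$. It therefore intertwines $Q_0$ and $Q_\mu$. By composing with it, we may assume $\mu=0$ in all parts of Theorem 9.

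Let $w$ be a caloric polynomial that is odd in $x$. By (15), $e=\mathcal K^{-1}w$ solves

$$
\partial_te-\partial_x^2e-\dot g\,\partial_xe=-p\,\partial_xw(0,t),\qquad e(0,t)=0,\qquad \partial_xe(0,t)=\partial_xw(0,t).
$$

By (U), $e$ is the same for all kernels. At fixed $t$, these $w$ give all odd polynomials, which are dense in $L_2(0,\ell(t))$. Hence the kernel is unique.

In particular, kernels on overlapping time intervals agree. The argument also applies to complex-valued kernels, so these are real.

### 5.2 Closed Form

Write the inverse transformation as

$$
(\mathcal K^{-1}w)(x,t)=\Psi w+\int_0^xm(x,\zeta,t)\,w(\zeta,t)\,d\zeta.
$$

By Appendix D, (15) with $\mu=0$ is equivalent to

$$
\begin{gathered}
\partial_tm=\partial_x^2m+\dot g\,\partial_xm-\partial_\zeta^2m,\qquad m(x,0,t)=p(x,t),\\
\Big(2\frac{d}{dx}+\dot g\Big)m(x,x,t)=-r\Psi .
\end{gathered}\tag{17}
$$

**Proposition 10.** If $\ell\le\ell_\circ$ and $g,q\in\mathcal A_\ell(J)$, then a smooth kernel exists on $\mathcal T_\ell(J)$. For $\mu=0$, its inverse kernel is

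$$
m(x,\zeta,t)=\operatorname{Res}\Big[\mathcal E_{\zeta\zeta}(X,\zeta,h)+q(\tau)\,\mathcal E_X(X,\zeta,h)\Big],\tag{18}
$$

where $X=x+g(t)-g(\tau)$ and $h=\tau-t$.

*Proof.* By Lemma 5(a), (18) is locally of class $C^n$, for any given $n$, once $N$ is large. In the variables $(\xi,\zeta,t)$, the differential equation in (17) reads $\partial_tm=\partial_\xi^2m-\partial_\zeta^2m$, and this follows from (6). At $\zeta=0$, (18) equals $\partial_\xi\Theta$, which is $p$ by (U).

For the diagonal, put $\zeta=x$ and $\Delta=g(\tau)-g(t)$. By Appendix A,

$$
\Delta=\dot gh+\tfrac12\ddot gh^2+O(|h|^3).
$$

The first term of (18) becomes

$$
\mathcal E_{\zeta\zeta}=\frac{x}{2h^2}\exp\frac{\Delta^2-2x\Delta}{4h}=\frac{x\Psi}{2h^2}+\frac{x\Psi(\dot g^2-x\ddot g)}{8h}+O(1).
$$

For the second term, the substitution $v=X+s\Delta$ in (5) gives

$$
\mathcal E=-\frac\Delta h\int_0^1\exp\Big(-\frac{2sX\Delta+s^2\Delta^2}{4h}\Big)ds=-\dot g\int_0^1e^{-sx\dot g/2}\,ds+O(|h|).
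$$

By (6), $\mathcal E_X=\Psi/h+O(1)$. Therefore

$$
m(x,x,t)=\Psi\Big(q+\frac{x\dot g^2-x^2\ddot g}{8}\Big),
$$

which satisfies the last condition in (17). By uniqueness, the local solutions form one smooth kernel. ∎

Formula (18) involves only the interface position and flux, which are determined by the flat output $(q_{\rm s},\gamma)$. The kernel $k$ follows from $m$ through a Volterra equation in which $t$ is a parameter.

### 5.3 Obstruction

The converse uses a single target state, the stationary solution $w=x$. Its preimage satisfies a second boundary condition on the interface. Together with the reference temperature, it solves a free boundary problem that involves one phase only.

Suppose that a kernel exists, and put $W(\xi,t)=(\mathcal K^{-1}x)(\xi-g(t),t)$. Then

$$
\partial_tW-\partial_\xi^2W=-\partial_\xi\theta,\qquad W(g,t)=0,\qquad \partial_\xi W(g,t)=1.\tag{19}
$$

After extension by zero to $\xi<g$, this reads

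$$
(\partial_t-\partial_\xi^2)W=-\mathbf 1_{\xi>g}\,\partial_\xi\theta-\delta(\xi-g).\tag{20}
$$

**Proposition 11.**

(a) Let $c<\ell_\circ$ on $J$. If a distribution $W$ on $\{\xi<g(t)+c,\ t\in J\}$ solves (20) and vanishes for $\xi<g$, then $\operatorname{dep}\gamma\ge c$ on $J$.

(b) If $\theta$ and a solution $W$ of (19) are smooth on $g\le\xi\le G$, $t\in J$, then $\gamma\in\mathcal A_{\ell_\circ}(J)$.

*Proof.* (b) Differentiating $W(g(t),t)=0$ gives $\partial_tW=-\dot g$ on the interface. By (19), $\partial_\xi^2W=q-\dot g$ there. Hence $U=(\theta,\ \partial_\xi W-1)^{\top}$ satisfies

$$
\partial_tU=\begin{pmatrix}1&0\\-1&1\end{pmatrix}\partial_\xi^2U,\qquad U(g,t)=0,\qquad \dot g=(1,\,-1)\,\partial_\xi U(g,t).
$$

Proposition 6 applies with $\ell=\ell_\circ$.

(a) By Theorem 7, $g$ and $q$ have positive depth. Proposition 10 therefore provides a smooth solution of (19) in a thin layer along the interface, locally in time. By (U), it coincides with $W$ there. Away from the interface, $W$ is smooth by hypoellipticity of the heat operator. The argument for (b) now applies near any $t_0\in J$, with $G$ replaced by $g(t_0)+c'$ for any $c'<c$. Lemma 4 gives the claim. ∎

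### 5.4 Proof of Theorem 9

(a) Uniqueness was shown in Section 5.1. By Theorem 7, the depths of $g$ and $q$ are at least $\min\{M_\circ,M_\bullet\}\ge\min\{\ell_\circ,M_\bullet\}$. Propositions 10 and 11(a) give

$$
\min\{\ell_\circ,M_\bullet\}\le R_\circ\le\min\{\ell_\circ,\operatorname{dep}\gamma\}.
$$

If $M_\bullet\ge\ell_\circ$, all three numbers equal $\ell_\circ$. Otherwise $M_\bullet<\ell_\circ\le M_\circ$, so Theorem 7 gives $\operatorname{dep}\gamma=M_\bullet$, and they agree again.

(b) The temperature $\theta$ is smooth up to the heater, so necessity is Proposition 11(b). Conversely, if $\gamma\in\mathcal A_{\ell_\circ}(J)$, then Proposition 6 gives $q\in\mathcal A_{\ell_\circ}(J)$, and Proposition 10 applies.

Now suppose $M_\bullet>\ell_\circ$ at $t_0$. In the notation of the proof of Theorem 7, $c_*\ge\ell_\circ$, so (11) gives $E_\bullet>\ell_\circ$. Near $t_0$, Proposition 6 therefore applies to $\theta_\circ$ and the continuation of $\theta_\bullet$, with $\ell=\ell_\circ$. Hence $\gamma\in\mathcal A_{\ell_\circ}$ near $t_0$.

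(c) Suppose that a subsequence of the $k_n$ is bounded. By Gronwall's inequality, the corresponding functions $W_n$ are bounded as well. Fix $c'$ with $R_\circ(t_0)<c'<c$. A weak-$*$ limit of the $W_n$ on $\{\xi<g+c',\ t\in J\}$ vanishes for $\xi<g$ and solves (20). Proposition 11(a) gives $\operatorname{dep}(\gamma,t_0)\ge c'$, which contradicts (a). ∎

## 6. Examples

### 6.1 The Thinner Phase and the One-Phase Problem

If $\ell_\circ<\ell_\bullet$ and $u_\circ$ is smooth, Theorem 9(b) gives a smooth kernel up to the heater, whatever $u_\bullet$ is.

The one-phase problem is the case $T_\bullet\equiv T_{\rm m}$, $u_\bullet\equiv0$, in which $\operatorname{dep}u_\bullet=\infty$. Thus every one-phase reference with a smooth input has a smooth kernel, even if that input lies in no Gevrey class.

### 6.2 A Short Crystal

Early in the process one has $\ell_{\rm s}<\ell_{\rm l}$. Suppose that the bottom input is not of Gevrey order two near $t_0$, for instance because it is a spline with a knot there. By (16), the melt kernel reaches exactly the physical distance

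$$
\sqrt{\alpha_{\rm l}/\alpha_{\rm s}}\,\big(\gamma(t_0)-\Gamma_{\rm s}\big)
$$

from the interface. In scaled coordinates, this is the mirror image of the bottom heater. Neither a smoother top input nor a different constant $\mu$ enlarges it.

There is a simple remedy. Let $u_{\rm s}$ be generated by passing a bounded causal signal $v$ through the filter $e^{-c\sqrt s}$. Then $u_{\rm s}$ is the flux at $\xi=0$ of $2\int K(\xi-c,t-s)v(s)\,ds$, so its depth is at least $c$. If $u_{\rm l}$ is smooth, the melt kernel exists up to the heater as long as $c>\ell_{\rm l}-\ell_{\rm s}$ along the resulting reference.

### 6.3 Gevrey Order Two Is Not Sufficient

Start from a steady state with constant $u_{\rm l}>0$, interface position $\gamma_0$ and $\ell_{\rm s}<\ell_{\rm l}$. Choose $c\in(\ell_{\rm s},\ell_{\rm l})$ and $A>0$. Put $\gamma=\gamma_0$ for $t\le0$ and

$$
\gamma(t)=\gamma_0+A\,t^{-3/2}e^{-c^2/4t}\qquad(t>0).
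$$

The odd caloric function with flux $\gamma-\gamma_0$ is a multiple of $K(\xi-c,t)-K(\xi+c,t)$. It is singular at $(\pm c,0)$, so $\operatorname{dep}(\gamma,0)=c$ by (U).

Solve the linear problem (2) in the melt forwards in time, with this $\gamma$ and the constant input. Proposition 6 gives $\operatorname{dep}(q_{\rm l},0)\ge c$. Define $q_{\rm s}$ by (3) and $\theta_{\rm s}$ by (7). Since $c>\ell_{\rm s}(0)$, this yields a reference near $t=0$.

The temperature gradient stays positive for small $t$, so $T_{\rm s}<T_{\rm m}<T_{\rm l}$ inside the phases. By Lemma 5 and reflection at the top heater, each temperature is caloric on a neighbourhood of its closed phase. Hence the flat output, both inputs and all coefficients of (14) are of Gevrey order two in time. Nevertheless,

$$
R_{\rm l}(0)=c<\ell_{\rm l}(0).
$$

Thus the order condition on the coefficients in Ecklebe et al. (2020) does not by itself guarantee a kernel at order exactly two.

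### 6.4 Constant Gradient in the Crystal

The simulation of Ecklebe et al. (2020) keeps $q_{\rm s}$ at a nonzero constant. Every such reference with smooth inputs has smooth kernels in both phases.

Indeed, (3) has the form (8) for $\theta_{\rm l}$ alone, with constant $f$, so $\gamma\in\mathcal A_{\ell_{\rm l}}$. The caloric function $\partial_\xi\theta_{\rm s}-q_{\rm s}$ vanishes on the interface and has the flux $-q_{\rm s}\dot g_{\rm s}$ there. Proposition 6 applied to this function gives $\gamma\in\mathcal A_{\ell_{\rm s}}$. The claim follows from Theorem 9(b).

## 7. Conclusion and outlook

For a constant target coefficient, the reach of the phase-wise backstepping kernels has been determined exactly along every reference, and the inverse kernel has been given in closed form. Diffusion across the thinner phase supplies the regularity that its own kernel needs. The thicker phase needs more, and the difference has to be supplied by the input of the opposite heater.

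The corresponding criterion for the matrix kernels of Ecklebe and Gehring (2023) remains open. Bounds that are uniform on an infinite time horizon and the stability of the coupled closed loop are also not addressed here.

## Appendix A. Residues

*Identities (6).* The first two follow by differentiating (5). The integrand $Z=h^{-1}e^{(X^2-v^2)/4h}$ satisfies $Z_h+Z_{XX}=Z_{vv}$. Hence

$$
\mathcal E_h+\mathcal E_{XX}=(Z_X+Z_v)\big|_{v=X}-Z_v\big|_{v=\zeta}=\mathcal E_{\zeta\zeta}.
$$

*Proof of Lemma 5(a).* Let the extensions be defined on a closed disc $\mathbb D$ centred at $t_0$. Parametrise the integral in (5) by $v=\zeta+s(X-\zeta)$, $0\le s\le1$. Then $\Phi$ is an integral over $s$ of $e^{(X^2-v^2)/4h}$ times a polynomial in $X,\zeta,s,1/h$.

On the set in question, $X=\xi-g(t)+O(|h|)$ and $\ell(t)=\ell(\operatorname{Re}\tau)+O(|h|)$. Therefore $X^2-v^2=a+O(|h|)$ with a real number $a$ satisfying $|a|\le\ell(\operatorname{Re}\tau)^2$. The elementary inequality

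$$
\Big|\operatorname{Re}\frac1h\Big|\le\frac1{2|\operatorname{Im}\tau|}
$$

gives $|\Phi|\le C/\mathsf w_{N_0}(\tau)$, where $N_0$ depends only on the order of the derivative.

For $F=f\Phi$ we have $\bar\partial F=\Phi\,\bar\partial f-f\,\Phi_X\,\bar\partial g$. If $N$ is large, this function and its derivatives in $(\xi,\zeta,t)$ up to order $n$ are bounded uniformly in $\tau\notin\mathbb R$. Stokes' theorem gives

$$
\operatorname{Res}F=\frac1{2\pi i}\oint_{\partial\mathbb D}F\,d\tau-\frac1\pi\iint_{\mathbb D}\bar\partial F\,dA,
$$

and the same formula holds for those derivatives of $F$. Dominated convergence proves the claim. ∎

*Taylor expansion.* The Cauchy–Pompeiu formula reads

$$
g(\omega)=\frac1{2\pi i}\oint_{\partial\mathbb D}\frac{g(\tau)}{\tau-\omega}\,d\tau-\frac1\pi\iint_{\mathbb D}\frac{\bar\partial g(\tau)}{\tau-\omega}\,dA.\tag{A.1}
$$

Insert

$$
\frac1{\tau-\omega}=\sum_{j=0}^2\frac{(\omega-t)^j}{(\tau-t)^{j+1}}+\frac{(\omega-t)^3}{(\tau-t)^3(\tau-\omega)}.
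$$

For $N\ge3$ we have $|\bar\partial g|\le C|\tau-t|^3$. Thus $g(\omega)$ is a quadratic polynomial in $\omega-t$, up to $O(|\omega-t|^3)$. Restriction to real $\omega$ identifies its coefficients as $g$, $\dot g$ and $\ddot g/2$.

## Appendix B. Heat Potentials

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$.

**Lemma B.1.** Let $\kappa(d,t)$ be $K(d,t)$ times a polynomial in $d$ and $1/t$. For $\phi\in C_c^\infty(\mathbb R)$, put

$$
B(d,t)=\int\kappa(d,t-s)\,\phi(s)\,ds.
$$

Let $[d_1,d_2]\subset(0,\infty)$ and $N\in\mathbb N$. Then $B$ has a $C^1$ extension to complex $d$ near $[d_1,d_2]$ and $|\operatorname{Im}\tau|<\frac12$, which is holomorphic in $d$. For bounded $\tau$ it satisfies

$$
|\bar\partial_\tau B(d,\tau)|\le C|\operatorname{Im}\tau|^N\exp\Big(-\frac{d_0^2}{8|\operatorname{Im}\tau|}\Big)
$$

whenever $d=d_0+O(|\operatorname{Im}\tau|)$ with $d_0\in[d_1,d_2]$.

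*Proof.* Let $\kappa_n$ be the $n$-fold time primitive of $\kappa$ that vanishes for $t\le0$, so that $B=\kappa_n*\phi^{(n)}$. For $|\arg d|<\pi/24$, integration along rays continues $\kappa_n$ holomorphically to $|\arg\tau|<\pi/3$.

For bounded $\tau$ in this sector, $a=\operatorname{Re}(d^2/4\tau)$ is bounded below by a positive constant. Hence $s^{-j}e^{-a/s}\le C_je^{-a}$ for $0<s\le1$, which gives

$$
|\kappa_n(d,\tau)|\le C_n|\tau|^{n-n_0}\,\big|e^{-d^2/4\tau}\big|
$$

with $n_0$ independent of $n$.

Write $b=|\operatorname{Im}\tau|$ and set

$$
\tilde\kappa_n(d,\tau)=\kappa_n(d,\tau)\,\chi\Big(\frac{\operatorname{Re}\tau-b}{b^2}\Big).
$$

This function extends $\kappa_n$ from the real axis. It is smooth for $\tau\ne0$ and vanishes to infinite order at $\tau=0$.

Its $\bar\partial_\tau$-derivative is supported where $0\le\operatorname{Re}\tau-b\le b^2$. There the gradient of the cut-off is $O(b^{-2})$, and

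$$
\operatorname{Re}\frac{d^2}{4\tau}=\frac{d_0^2}{8b}+O(1).
$$

For large $n$, the function $\int\tilde\kappa_n(d,\tau-s)\phi^{(n)}(s)\,ds$ is therefore the required extension. ∎

*Proof of Lemma 4.* If $f\in\mathcal A_c$ near $t_0$, then Lemma 5 with $g=0$ gives $\operatorname{dep}(f,t_0)\ge c$.

Conversely, let $U$ be as in Definition 2. Choose a cut-off $\psi(t)$ with small support, equal to one near $t_0$, and represent $\psi U\mathbf 1_{|\xi|<c}$ by the fundamental solution. The result consists of potentials at $\xi=\pm c$ with densities in $C_c^\infty$, and the potential of $\dot\psi U\mathbf 1_{|\xi|<c}$. The latter is analytic near $t=t_0$. Lemma B.1 with $d=c$ gives $f\in\mathcal A_c$ near $t_0$.

For closure under differentiation, apply (A.1) to $f$ on a small disc. It shows that $\dot f(t)$ is the sum of a holomorphic function and the value at $\omega=t$ of

$$
-\frac1\pi\iint_{\mathbb D}\frac{\bar\partial f(\tau)}{(\tau-\omega)^2}\,\chi\Big(\frac{|\omega-\tau|}{|\operatorname{Im}\tau|^2}\Big)\,dA,
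$$

because the cut-off equals one for real $\omega$. The first $\omega$-derivatives of the integrand are $O(\mathsf w_{N-6}(\tau))$, so the integral is $C^1$. The $\bar\partial_\omega$-derivative of the integrand vanishes unless $|\omega-\tau|\le|\operatorname{Im}\tau|^2$. In that region $\mathsf w_{N-6}(\tau)\le C\mathsf w_{N-6}(\omega)$. As $N$ is arbitrary, $\dot f\in\mathcal A_\ell(J)$. ∎

## Appendix C. Proof of Proposition 6

The proof combines the classical integral equation for the flux (Friedman, 1964, Ch. 8) with the device of treating the time scale as a parameter (Angenent, 1990). Here the parameter is complex, and the failure of holomorphy is estimated.

Fix $t_0\in J$, $N$, and an extension of $f$ to a disc around $t_0$. Place the origin of time in this disc, slightly before $t_0$. It can be chosen so close to $t_0$ that $[0,2t_0]\subset J$ and $\ell(t)^2/t$ decreases on $(0,2t_0]$. Then, for complex $\omega$ near $t_0$,

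$$
\mathsf w_N(\sigma\omega)\le\mathsf w_N(\omega)\qquad(0<\sigma\le1).\tag{C.1}
$$

*Step 1: the integral equation.* The operator $\partial_t-D_i\partial_\xi^2$ has the fundamental solution

$$
K_i=KI+(D_i-I)\,t\,\partial_\xi^2K.
$$

Extend $U_i$ by zero in $\xi$ and multiply it by a time cut-off that equals one near $[0,2t_0]$. For $0<t<2t_0$, this gives

$$
U_i=B_i+K_i(\cdot,t)*\varphi_i-\int_0^tD_iK_i(\xi-g_i(s),t-s)\,q_i(s)\,ds.
$$

Here $B_i$ is a sum of potentials as in Lemma B.1, with $d=G_i-\xi$. The function $\varphi_i$ is the value at $t=0$ of the remaining potentials. These come from a bounded volume density and a bounded density on the curve, so $\varphi_i$ is bounded and Lipschitz.

Put $H_i=D_i\partial_\xi K_i$. For $x>0$, the kernels $H_i(x,s)=x^{-2}H_i(1,s/x^2)$ are integrable in $s$, have integral $-I/2$, and concentrate at $s=0$ as $x\downarrow0$. Moreover, $H_i(0,s)=0$, and

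$$
H_i(x+g_i(t)-g_i(s),t-s)-H_i(x,t-s)=O\big((t-s)^{-1/2}\big)
$$

uniformly in $x$. Differentiating the representation and letting $\xi\downarrow g_i(t)$ therefore yields

$$
q_i(t)=2\,\partial_\xi B_i(g_i(t),t)+2\big(K_i(\cdot,t)*\varphi_i'\big)(g_i(t))-2\int_0^tH_i(g_i(t)-g_i(s),t-s)\,q_i(s)\,ds.\tag{C.2}
$$

*Step 2: complex time.* Let $\mathcal B$ be the Banach space of bounded continuous complex functions $S=(S_i)$ on $(0,1]$. For $\omega$ near $t_0$ and $S$ near $(q_i(t_0\,\cdot))$, define

$$
V(\sigma)=f(\omega\sigma)+\sum_ia_i^{\top}S_i(\sigma),\qquad y(\sigma)=\gamma(0)+\omega\int_0^\sigma V(s)\,ds,\qquad y_i=\beta_iy,
$$

and

$$
\begin{aligned}
\mathcal F_i(\omega,S)(\sigma)={}&2\,\partial_\xi B_i(y_i(\sigma),\omega\sigma)+2\int_{\mathbb R}K_i(y_i(\sigma)-v,\omega\sigma)\,\varphi_i'(v)\,dv\\
&-2\omega\int_0^\sigma H_i\big(y_i(\sigma)-y_i(s),\omega(\sigma-s)\big)\,S_i(s)\,ds.
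\end{aligned}
$$

In the first term, $\partial_\xi B_i$ is extended by Lemma B.1. For real $\omega$, (8) and (C.2) show that $(q_i(\omega\,\cdot))$ is a fixed point of $\mathcal F(\omega,\cdot)$.

On bounded sets of $(V,S)$ we have $|y(\sigma)-y(s)|\le C|\sigma-s|$ and $|\operatorname{Im}y(\sigma)|\le C\sigma$. The Gaussian form of $K_i$ then gives two bounds:

- The second term is $O(1)$, and its derivative with respect to $y_i(\sigma)$ is $O(\sigma^{-1/2})$.
- In the third term, $H_i=O((\sigma-s)^{-1/2})$ and $\partial_\xi H_i=O((\sigma-s)^{-3/2})$.

These two terms are locally bounded maps into $\mathcal B$, and they are holomorphic in $(\omega,V,S)$ for each $\sigma$. Hence they are holomorphic maps into $\mathcal B$. The first term and $V$ are $C^1$ superposition operators. Thus $\mathcal F$ is $C^1$, and $\partial_S\mathcal F$ is complex-linear.

A variation $\delta S$ changes $y(\sigma)-y(s)$ by at most $C\int_s^\sigma|\delta S|$. The two bounds therefore imply

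$$
\big|(\partial_S\mathcal F\,\delta S)(\sigma)\big|\le C\int_0^\sigma(\sigma-s)^{-1/2}\,|\delta S(s)|\,ds.
$$

So $\partial_S\mathcal F$ has spectral radius zero, and $I-\partial_S\mathcal F$ is invertible. The implicit function theorem gives a $C^1$ family of fixed points $S_\omega$ for complex $\omega$ near $t_0$. By local uniqueness, $S_\omega=(q_i(\omega\,\cdot))$ for real $\omega$.

*Step 3: the estimate.* Since $\partial_S\mathcal F$ is complex-linear,

$$
\bar\partial_\omega S_\omega=(I-\partial_S\mathcal F)^{-1}\,\bar\partial_\omega\mathcal F.
$$

Only the extensions of $f$ and $\partial_\xi B_i$ contribute to $\bar\partial_\omega\mathcal F$, and both are evaluated at the times $\tau=\sigma\omega$.

The map $\omega\mapsto\omega V_\omega$ is Lipschitz, so $y_\omega(\sigma)=\gamma(\sigma\operatorname{Re}\omega)+O(\sigma|\operatorname{Im}\omega|)$. Consequently,

$$
G_i-y_{\omega,i}(\sigma)=d_0+O(|\operatorname{Im}\tau|),\qquad d_0=G_i-g_i(\operatorname{Re}\tau)\ge\ell(\operatorname{Re}\tau).
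$$

Lemma B.1, (4) and (C.1) now give

$$
\|\bar\partial_\omega S_\omega\|\le C\sup_{0<\sigma\le1}\mathsf w_N(\sigma\omega)\le C\,\mathsf w_N(\omega).
$$

By the definition of $y$, the same bound holds for $\bar\partial_\omega y_\omega(1)$. The functions $\omega\mapsto y_\omega(1)$ and $\omega\mapsto S_{\omega,i}(1)$ are the required extensions of $\gamma$ and $q_i$. ∎

## Appendix D. Kernel Equations

Let $e(0,t)=0$ and $\bar e=e/\Psi$. Then

$$
Pe=\Psi\big(\bar e_t-\bar e_{xx}-r\bar e-\bar b\,\bar e_x(0,t)\big).
$$

Two integrations by parts give

$$
\begin{aligned}
Q_\mu\mathcal Ke-\mathcal KPe={}&\int_0^x\big[-k_t+k_{xx}-k_{\zeta\zeta}+(\mu-r(\zeta,t))k\big]\,\bar e\,d\zeta\\
&+\Big[2\frac d{dx}k(x,x,t)-\mu+r\Big]\bar e\\
&+\Big[k(x,0,t)+\bar b-\int_0^xk\bar b\,d\zeta\Big]\bar e_x(0,t).
\end{aligned}
$$

This vanishes for all $e$ exactly when the three brackets vanish. At $x=0$, the last bracket gives $k(0,0,t)=-\bar b(0,t)$, and integrating the second bracket yields (14).

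Likewise, let $\mathcal Lw=\Psi w+\int_0^xmw\,d\zeta$ with $w(0,t)=0$. Then

$$
\begin{aligned}
P\mathcal Lw-\mathcal LQ_0w={}&\int_0^x\big[m_t-m_{xx}-\dot gm_x+m_{\zeta\zeta}\big]\,w\,d\zeta\\
&-\Big[\Big(2\frac d{dx}+\dot g\Big)m(x,x,t)+r\Psi\Big]w+\big[p-m(x,0,t)\big]w_x(0,t).
\end{aligned}
$$

This vanishes for all $w$ exactly when (17) holds. For $\mathcal L=\mathcal K^{-1}$, that statement is (15) with $\mu=0$.
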